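# Output Noise Can Defeat Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random forests are widely held to be robust to mislabeled training cases. We ask whether this holds for every input distribution, and find that it fails as badly as it can. Let the true class be the same everywhere, and flip each training label independently with probability η, where 0 < η < 1/2. Take Breiman's Forest-RI, with bagging, Gini splits and trees grown to maximum size. Suppose the number of inputs and the sample size exceed constants depending on η and ε. Then, for each number F of features tried at a node, there is an input distribution on which the expected error of the forest is at least 1 − ε. If F also exceeds a constant depending on η and ε, one fixed distribution does this at infinitely many sample sizes. For F = 1 and small η, the number of inputs needed to make the forest wrong on most points is polynomial in 1/η. The distributions are specially constructed and have no density.

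**Keywords:** classification, ensemble, label noise, overfitting

## 1. Output noise and random forests

### 1.1. Introduction

One of the claims made for random forests in Breiman (2001) is that they withstand noise better than Adaboost. Section 8 of that paper, following Dietterich (2000), alters 5% of the labels in nine data sets. The error of Adaboost grows by as much as 48.9% of its original value, and that of Forest-RI by at most 7.9%. The explanation offered is that boosting piles weight on the mislabeled cases, while a forest does not.

Half of this comparison has become a theorem. Long and Servedio (2010) showed that any positive rate of random label noise can reduce a convex potential booster to coin tossing. Work on the other half has mostly supported the forest. Ghosh, Manwani and Sastry (2016) show that symmetric noise does not change the best Gini split, provided the node holds many cases. Wyner, Olson, Bleich and Mease (2017) simulate a constant true class with flipped labels. They find that forests confine the damage to small neighborhoods of the flipped cases, and beat the nearest neighbor rule.

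Forests are known to be inconsistent in some settings. Biau, Devroye and Lugosi (2008) give an example in which a forest behaves like a nearest neighbor rule. See also Tang, Garreau and von Luxburg (2018) and the preprint arXiv:2612.06569. When the sample size is fixed and the dimension grows, some input may separate the labels by chance (arXiv:2612.41815). But inconsistency can be mild. The nearest neighbor rule is inconsistent, yet its limiting error is at most twice the Bayes rate (Cover & Hart, 1967).

So how much harm can a little noise do to a forest? We show that it can make the forest wrong nearly everywhere. This happens with a constant true class, in a dimension that does not grow with the sample, and with any number of trees. On the same data the nearest neighbor rule has error η, and without the noise the forest makes no errors. General lower bounds such as Devroye (1982) are different in kind, since they use a complicated true class and stop at error 1/2. We know of no earlier result in which random noise drives the error of a forest toward one.

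### 1.2. Outline of paper

Section 2 defines the forest and states the results. Section 3 gives two tools. Section 4 treats forests that try many features at each node, and Section 5 forests that try few. The two mechanisms are different. Section 6 builds one distribution that is bad at infinitely many sample sizes. Section 7 shows which features of the examples cannot be avoided, and Section 8 has concluding remarks.

## 2. The worst case

### 2.1. The forest and the noise

The training set has N cases. Their input vectors are drawn independently from a distribution μ on $\mathbb R^M$. The true class is 0 everywhere. Each recorded label is 1 with probability η, independently of everything else. We call a case a *one* or a *zero* according to its recorded label.

Each tree is grown on a bootstrap sample. The *weight* of a case is the number of times it is drawn. Cases of positive weight are *in-bag*, and a node holds only in-bag cases. A node is terminal if its cases have the same label, or if every input is constant on them. It votes for the label with the greater weight.

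At any other node the inputs are put in a fresh random order, and the first F are the candidates. If these are all constant on the node, the first nonconstant input in the order is used. This is how we read the instruction to grow to maximum size, and it is also the rule in scikit-learn. The choice F = M is bagging.

Thresholds lie midway between consecutive distinct values in the node. Suppose the node has weight v and mean label p. Suppose one side of a split has weight s, of which t belongs to ones. The *gain* of the split is

$$\frac{(t-ps)^2}{s}\cdot\frac{v}{v-s}. \tag{1}$$

This is the decrease in the weighted sum of squares, which is half the decrease in Gini impurity. A split of largest gain is chosen. Ties may be broken by any rule, random or not, that looks only at the node and its candidates.

**Definition 2.1.** PE(tree) and PE(forest) are the probabilities that a tree, and the majority vote of the forest, assign class 1 to a new point drawn from μ. The probability is over the training set, the trees and the new point.

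The fraction of trees voting for 1 has mean PE(tree). By Markov's inequality,

$$1-PE(\text{forest})\le 2\,(1-PE(\text{tree})),\qquad PE(\text{forest})\le 2\,PE(\text{tree}). \tag{2}$$

This holds for any number of trees and for the infinite forest, and so does every result below.

### 2.2. The error can be nearly one

**Theorem 2.2.** *Let $0<\eta<1/2$ and $0<\varepsilon<1$. There are constants $C_0,F_0,N_0$, depending only on η and ε, such that the following hold for every $N\ge N_0$.*

*(a) For every $M\ge C_0$ there is a finitely supported μ on $\mathbb R^M$ with $PE(\text{forest})\ge1-\varepsilon$ for all $F\le M/C_0$.*

*(b) For every $M\ge F_0$ there is a finitely supported μ on $\mathbb R^M$ with $PE(\text{forest})\ge1-\varepsilon$ for all $F_0\le F\le M$.*

*(c) If η is sufficiently small and $\varepsilon=\eta$, one can take $C_0\le\eta^{-C}$, where C is an absolute constant.*

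When $M\ge C_0F_0$, every F falls under (a) or (b). For large M the distribution in (a) defeats both of Breiman's choices, $F=1$ and $F=\mathrm{int}(\log_2M+1)$. Selecting between them does not help.

These distributions depend on N. For large F the dependence can be removed.

**Theorem 2.3.** *With η, ε and $F_0$ as above, for every $M\ge F_0$ there is a distribution μ on $\mathbb R^M$, with bounded support and continuous marginals, such that*

$$\limsup_{N\to\infty}PE(\text{forest})\ge1-\varepsilon\qquad\text{for all }F_0\le F\le M.$$

If the test labels are noisy too, the Bayes rate is η and the forest has error $\eta+(1-2\eta)PE(\text{forest})$. In Theorem 2.3 this has upper limit at least $1-\eta-\varepsilon$. So neither bagged trees nor the forest with $F=\mathrm{int}(\log_2M+1)$ obeys a bound of Cover–Hart type that is uniform in the dimension.

## 3. Exchanges and blocks

The first tool is the reassignment step familiar from k-means. It is related to the observation of Fayyad and Irani (1992) that optimal cuts lie at class boundaries.

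Call the side of a split with the larger mean label the *high side*, and the other the *low side*. If the means are equal, name them either way.

**Lemma 3.1.** *Take a split of a node that holds both labels. Move some zeros from the high side to the low side and some ones from the low side to the high side, at least one case in all. Then both sides remain nonempty and the gain strictly increases.*

**Proof:** The high side holds a one and the low side a zero, and these do not move. If the means differ, each move strictly lowers the sum of squares about the old means, and recentering cannot raise it. If the means are equal, the gain was zero, and the moves make the means unequal. □

The second tool repeats a small example many times without adding inputs.

**Definition 3.2.** A *pattern* is a random variable U with finitely many values, called *types*, together with functions $g_1,\dots,g_{M_0}$ of U taking values in $[-1,1]$. Given k, let B be uniform on $\{1,\dots,K\}$ and independent of U, where $K=\lfloor N/k\rfloor$. The *pattern inputs* are $10B+g_j(U)$. The points with a given value of B form a *block*. A split *enters* a block if it has in-bag cases of that block on both sides.

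A *Poisson sample of size k* consists of a Poisson(k) number of independent cases. Each has a type, a label and a Poisson(1) weight, drawn independently. We use three facts.

**(B1)** A split enters at most one block. If a node holds cases of a block and its split does not enter that block, then all points of the block lie on the same side of the threshold as those cases. The reason is that in each input the blocks occupy disjoint intervals, the gaps are wider than the intervals, and thresholds are midpoints.

**(B2)** As $N\to\infty$, the cases in any fixed number of blocks converge in total variation to independent Poisson samples of size k. This is the Poisson limit of the multinomial, applied to the block counts and to the bootstrap weights.

**(B3)** If a property of the random order has probability at most ρ, the expected number of split nodes whose order has that property is at most $N\rho$. Indeed, there are fewer than N splits, and whether a node is split is settled before its order is drawn.

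## 4. Many features at each node

If there are enough inputs, some of them separate the ones in a block from the zeros. The difficulty is to send the rest of the block with the ones, whichever separating input is chosen. We use the fact that a small set is much more likely to contain no ones than no zeros.

### 4.1. The pattern

Fix $\delta\le\varepsilon/12$ with $1/\delta$ an integer. Let U be uniform on $\{1/T,2/T,\dots,1\}$. Choose G disjoint sets of types in $(1/2,1]$, each of probability $a/k\le\delta/2$, and call them *anchors*. For each anchor A, and each set of types $S\supseteq A$ of probability at most δ, put

$$g_{A,S}(u)=\tfrac13\big(u+I(u\notin A)+I(u\notin S)\big).$$

This function ranks A lowest, then the rest of S, then all other types. The pattern consists of all the functions $\pm g_{A,S}$.

Call a block *good* if its in-bag cases satisfy three conditions:

1. Every anchor contains a zero, and some anchor contains no ones.
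2. There is a one whose type is at most δ.
3. The cases have distinct types, and there are at most $\delta T/2$ of them.

Let $\theta=1-1/e$. For a Poisson sample, the first condition fails with probability at most

$$Ge^{-(1-\eta)\theta a}+(1-e^{-\eta\theta a})^G.$$

Take $G=\lceil e^{\theta a/2}\rceil$. Since $\eta<1/2$, this bound tends to zero as the integer a grows. The second condition fails with probability $e^{-\eta\theta\delta k}$. The probability that the third fails tends to zero as T grows.

Choose a, then k, then a multiple T of $k/\delta$, large enough that the anchors fit and the total failure probability is at most δ. By (B2), for large N a block is good with probability at least $1-2\delta$.

### 4.2. Good blocks are misclassified

A good block holds both labels on distinct types, so some split enters it. Until then its cases stay together.

**Lemma 4.1.** *Suppose a block is good, and every pattern input is a candidate at the first split that enters it. Then the tree assigns class 1 to at least a fraction $1-2\delta$ of the block.*

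**Proof:** Take an anchor A with no ones. Let S be A together with the types of the zeros in the block. Then $g_{A,S}$ ranks all the ones above all the zeros. Hence one of $\pm g_{A,S}$ offers a split that puts the ones of the block on the high side of the chosen split, puts its zeros on the low side, and leaves all other blocks where they are. By Lemma 3.1, the chosen split must itself separate the ones of the block from its zeros.

Let the chosen input come from $\pm g$, where $g=g_{A',S'}$. There is a zero in A′. There is also a one of some type $u_1\le\delta$, which lies outside A′ and so has a larger value of g than that zero. Therefore the ones are on the side where g is large.

Every type $u>\delta$ outside S′ has $g(u)>g(u_1)$. These types have probability at least $1-2\delta$. By (B1), the points of the block with these types reach this node, and they then go with the ones.

No later split can divide these ones. Moving them all to its high side would give a split on the same input with larger gain. By (B1), the same points follow the ones to a terminal node. That node holds no zero, since such a zero would come from another block and the node could then be split. □

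**Proof of Theorem 2.2(b):** Take $F_0\ge M_0$. Fill the M coordinates with copies of the pattern inputs, each used at least $M/(2M_0)$ times. The candidates at a node miss some pattern input with probability at most

$$\rho=M_0\,\big(1-1/(2M_0)\big)^F.$$

Choose $F_0$ so that $2k\rho\le\delta$ whenever $F\ge F_0$. By (B1) and (B3), the expected fraction of blocks entered at such nodes is at most $N\rho/K\le2k\rho\le\delta$. Lemma 4.1 gives

$$1-PE(\text{tree})\le2\delta+\delta+2\delta,$$

and (2) completes the proof. □

## 5. Few features at each node

With F = 1 the labels have no say in the choice of input. They affect only the threshold, but that is enough. We arrange for the tree to strip off the typical training cases one at a time. This leaves almost all of the probability in a node with a few atypical cases. The choice of thresholds then hands that probability to a one.

### 5.1. The pattern

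A type is a pair (core, i) or (halo, i). The index i is uniform on $\{1,\dots,T\}$, and the core has probability $m/k$. There are two kinds of functions.

- **Indicators.** For each halo type there are D copies of its indicator.
- **Probes.** There are I probes, each equal to 0 on the halo. Their values on the core types are drawn independently, once and for all. The value is 0 with probability $\alpha/m$. It is $J+2-j$ with probability $\lambda^j/m$, for $j=1,\dots,J$. Otherwise it is 1.

Dividing the probes by $J+1$ puts them in $[0,1]$ and changes nothing. Here $M_0=TD+I$.

**Lemma 5.1.** *For any $\delta>0$, the parameters and probes can be chosen so that the following has probability at least $1-5\delta$. A Poisson sample of size k has in-bag cases of both labels, and the tree grown on it with $F=1$ assigns class 1 to an independent test type.*

**Proof:** We average over the random probes. Some fixed choice then does at least as well. The parameters are chosen in the order $J,\lambda,\alpha,\tau,m,I,k,T,D$, where τ is a number of trials.

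*Step 1: the halo cases are removed.* Except with probability $m/k+(k+1)^2/T$, the test type is in the halo and all types, including the test type, are distinct. Suppose also that the core has in-bag cases of both labels. The chance that it does not is counted in Step 2.

With F = 1, the input used at a node is uniform among the nonconstant ones. While a halo case remains in the node of the test point, at least D indicators are nonconstant. Each of them removes one halo case and leaves the test point with the rest. So, except with further probability $kI/D$, the test point reaches a node holding exactly the in-bag core cases. Given m and I, choose k, T and D to make the sum of these three probabilities at most δ.

*Step 2: the later splits are nearly independent trials.* From this node on, the indicators are constant. We may draw probes uniformly with replacement, ignoring any that are constant on the current node. Call each draw a *trial*. In a trial, the cases with value 0 are the *bait*, and those with value at least 2 are the *tail*.

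The test point has value 0. If the split cuts off the bait, the test point goes with the bait. Otherwise the split cuts off an upper part of the tail, and the test point stays with the large group of cases having value 1.

Put $\Lambda=\alpha+\lambda+\dots+\lambda^J$. The first τ draws are distinct probes except with probability $\tau^2/I$. The core is a Poisson sample of size m. The expected number of its cases having a value other than 1 in two or more of these trials is at most $(\tau\Lambda)^2/m$. By Poisson thinning, the groups with values $0,J+1,J,\dots,2$ in the τ trials are within total variation $O((\tau\Lambda)^2/m)$ of independent Poisson samples of sizes $\alpha,\lambda,\dots,\lambda^J$.

These groups have expected total weight at most $\tau\Lambda$. So, as $m\to\infty$, until a bait is cut off the node weight tends to infinity and the node mean tends to η, in probability. The gain (1) therefore tends to $(t-\eta s)^2/s$. Any strict inequality between limiting gains holds for the true gains with probability tending to one.

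Choose m and I so that all these approximations, and the presence of both labels in the core, fail with total probability at most δ.

*Step 3: ones are caught before zeros.* In the limiting trial, let Γ be the largest gain from a cut in the tail, or zero if there is no such cut.

- The trial is a *win* if the bait is a single one, with weight w satisfying $(1-\eta)^2w>\Gamma$.
- It is a *loss* if the bait has two or more cases, or is a single zero with weight $w\ge1$ satisfying $\eta^2w\ge\Gamma$.

A win sends the test point to a terminal node of class 1. A trial that is neither a win nor a loss either does the same or leaves the test point in the large node. With w a Poisson(1) variable independent of Γ,

$$P(\text{win})=\alpha e^{-\alpha}\eta\,P\big((1-\eta)^2w>\Gamma\big),$$

$$P(\text{loss})\le\alpha^2+\alpha e^{-\alpha}P\big(w\ge1,\ \eta^2w\ge\Gamma\big).$$

The j-th upper part of the tail has mean size $\lambda+\dots+\lambda^j$, and as $\lambda\to\infty$ it is dominated by its last group. By the central limit theorem and the law of large numbers, the J tail gains converge jointly to independent copies of $2\eta(1-\eta)\chi_1^2$. Let Ψ be the distribution function of this variable. Then

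$$\frac{P(w\ge1,\ \eta^2w\ge\Gamma)}{P((1-\eta)^2w>\Gamma)}\ \longrightarrow\ r_J=\frac{\sum_{w\ge1}\Psi(\eta^2w)^J/w!}{\sum_{w\ge1}\Psi((1-\eta)^2w)^J/w!}. \tag{3}$$

Choose κ with $\eta^2/(1-\eta)^2<\kappa<1$, and write $w'=\lceil\kappa w\rceil$. For each w, the denominator of $r_J$ is at least its term with index w′. Hence

$$r_J\le\sum_{w\ge1}\frac{w'!}{w!}\left(\frac{\Psi(\eta^2w)}{\Psi((1-\eta)^2w')}\right)^J.$$

Each ratio in parentheses is less than 1. Also $\sum w'!/w!<\infty$, because $w'\le w-2$ for large w. By dominated convergence, $r_J\to0$.

Choose J and then λ so that the left side of (3) is at most $\delta\eta$. Choose α so small that $\alpha^2\le\delta P(\text{win})$. Then $P(\text{loss})\le2\delta P(\text{win})$. Finally choose τ with $(1-P(\text{win}))^\tau\le\delta$. With probability at least $1-3\delta$, a win occurs within τ trials and before any loss. □

### 5.2. From one block to many

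**Proof of Theorem 2.2(a):** Use the $M_0$ pattern inputs and $M-M_0$ copies of $10B$. Call a node *irregular* if a pattern input is among the first F in its order. This has probability at most $FM_0/M$. Call a block *spoiled* if a split at an irregular node enters it. By (B1) and (B3), the expected fraction of spoiled blocks is at most $2kFM_0/M$.

A regular node with cases from several blocks is split on $10B$, and no block is entered. So an unspoiled block with both labels arrives whole at a node of its own. At a regular node within one block, the first F inputs are constant and the first nonconstant input is used. This is the rule for F = 1.

For each block, grow an auxiliary tree on its cases with F = 1. If the block arrives whole at a node of its own, use the random choices at and below that node. Otherwise use new ones. In either event the choices are independent of what came before, so the auxiliary tree has the law of an F = 1 tree. On an unspoiled block with both labels, it agrees with the real tree.

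By Lemma 5.1 and (B2), for large N,

$$1-PE(\text{tree})\le6\delta+2kFM_0/M. \tag{4}$$

Take $\delta=\varepsilon/14$ and $C_0=2kM_0/\delta$, and apply (2). □

**Proof of Theorem 2.2(c):** For small η, Step 3 can be done directly. Take $J=1$, $\lambda=\eta^{-1/2}$, $\alpha=\eta^3$ and $\tau=\lceil\eta^{-5}\rceil$.

Suppose that in each trial the node mean p lies in $[\eta/2,2\eta]$, and the bait and tail together carry less than half of the node weight. By the inequalities of Chebyshev and Markov, this fails with probability $O(\tau\Lambda/(\eta m))$. Let the tail have weight s, of which t belongs to ones.

Now call a trial a win if the bait is a single in-bag one, $t=0$ and $s\le1/(4\eta)$. The tail then has gain at most $2p^2s\le2\eta$, and the bait has gain at least $(1-2\eta)^2$. So the bait is cut off. A win has probability at least $c\alpha\eta$, for an absolute $c>0$.

Call a trial a loss if the bait has two or more cases, or is a single in-bag zero of weight w with $s\notin[2w,1/(4\eta)]$. If s does lie in this interval, then $ps\le1/2$, and so $|t-ps|\ge ps$ because t is an integer. The tail then has gain at least $p^2s\ge2p^2w$, which exceeds the gain of the zero. Chernoff bounds for the events $s<\lambda/2$, $s>2\lambda$ and $w>\lambda/4$ give $P(\text{loss})\le\alpha^2+O(e^{-c\lambda})$.

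So a win comes first, and within τ trials, except with probability $O(\eta^2)$. The other error terms are

$$\frac{\tau\Lambda}{\eta m},\quad\frac{(\tau\Lambda)^2}{m},\quad\frac{\tau^2}{I},\quad\frac mk,\quad\frac{(k+1)^2}{T},\quad\frac{kI}{D}.$$

All are at most $\eta^2$ when $m,I,k,T,D$ are suitable fixed powers of $\lceil1/\eta\rceil$. With $C_0=kM_0/\eta^2$, the argument for (4) gives $1-PE(\text{tree})=O(\eta^2)$. Now apply (2). □

## 6. One distribution for infinitely many sample sizes

We nest the pattern of Section 4 inside itself. Each of its functions $g_j$ is one-to-one. Let $\gamma_j(u)\in\{1,\dots,T\}$ be the rank of type u under $g_j$.

Draw $B_1,U_1,B_2,U_2,\dots$ independently, with $B_\ell$ uniform on $\{1,\dots,K_\ell\}$ and $U_\ell$ distributed as U. Define

$$X_j=\sum_{\ell\ge1}\big(\beta_\ell B_\ell+\beta'_\ell\,\gamma_j(U_\ell)\big),\qquad \beta_1=1,\quad\beta_\ell'=\frac{\beta_\ell}{20T},\quad\beta_{\ell+1}=\frac{\beta'_\ell}{20K_{\ell+1}}.$$

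Fill the M coordinates with copies of these inputs, as before. The digits after any position contribute at most 1/19 of one unit in that position. So each input orders the points lexicographically by its digits, is bounded, and has no atoms.

Fix a level ℓ. A *strand* is the set of points with given $B_1,U_1,\dots,B_{\ell-1},U_{\ell-1}$. Let Q be the number of strands. Each strand divides into $K_\ell$ blocks according to $B_\ell$. In every input the strands occupy disjoint intervals, and all inputs order the blocks within a strand in the same way. Take $N=kQK_\ell$. Facts (B1)–(B3) hold for these blocks as $K_\ell\to\infty$.

Different inputs order the strands differently. So the exchange in Lemma 4.1 may fail at a node with cases from several strands. The next lemma shows that such nodes are few.

**Lemma 6.1.** *Fix the pattern and $K_1,\dots,K_{\ell-1}$. As $K_\ell\to\infty$, the expected height of the tree is $o(N)$, uniformly in F and in $K_{\ell+1},K_{\ell+2},\dots$.*

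**Proof:** See Appendix I. □

**Proof of Theorem 2.3:** A split divides the cases of at most one strand. So the nodes holding cases from two given strands form a path. By Lemma 6.1, the expected number of nodes with cases from several strands is at most $Q^2\,o(N)$. For large $K_\ell$, their splits enter an expected fraction at most δ of the $N/k$ blocks.

Consider a good block that is first entered at a node lying within one strand, with all pattern inputs among the candidates. The proof of Lemma 4.1 applies to it unchanged. Adding the new term δ to the count in Section 4.2 gives $1-PE(\text{tree})\le6\delta$. By (2), $PE(\text{forest})\ge1-\varepsilon$ at $N=kQK_\ell$.

This bound does not depend on the later levels. So we may choose $K_1,K_2,\dots$ in turn, and obtain it at every level. □

## 7. What the examples need

All the examples have many inputs. Those for small F also have many tied input values. The following bounds show that, for small η, neither feature can be dropped.

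**Proposition 7.1.** *In the model of Section 2.1 there is an absolute constant C such that, for all N, M, F, μ and $0<\eta<1/2$,*

$$PE(\text{forest})\le CM\eta\log(1/\eta). \tag{5}$$

*If every input has a continuous distribution, then also*

$$PE(\text{forest})\le C\eta\log(1/\eta)\log(F/\eta). \tag{6}$$

**Proof:** See Appendix II. □

Take F = 1 and η small. By (5) and Theorem 2.2(c), the smallest number of inputs with which the error can exceed 1/2 lies between $c/(\eta\log(1/\eta))$ and $\eta^{-C}$. By (6), ties are needed in Theorem 2.2(a) when F is fixed and η is small. The same bound shows that $F_0$ in Theorem 2.3 must grow as η decreases.

## 8. Remarks and conclusions

A forest gives no extra weight to mislabeled cases, but this does not make it robust. What matters is how much of the input space the mislabeled cases receive. The splits are chosen by looking at the labels, and they can give nearly all of the space to a small minority of the cases.

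Voting cannot repair this. Measured against the true class, the expected strength of the trees is $1-2PE(\text{tree})$, which is close to −1 in our examples. Breiman's bound in terms of strength and correlation assumes nonnegative strength. Noise at any rate between 0 and 1/2 can make that assumption false.

These are worst-case results, and they do not conflict with the experiments. The constants are very large, and the distributions are discrete or singular. Parts (a) and (c) of Theorem 2.2 use the rule that a node keeps drawing inputs until it can be split. We have not treated Forest-RC or trees stopped early.

Two questions are left open. One is whether the upper limit in Theorem 2.3 can be replaced by a lower limit. The other is whether a fixed distribution with a density can be as bad.

## Appendix I: The height of the tree

**Proof of Lemma 6.1:** Fix integers R and W. Take a block, a direction along its strand, and a subset of the block's cases. Let $s_i$ be the weight of that subset together with the next i blocks in that direction. Let $t_i$ be the part of this weight belonging to ones.

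Call the block *rich* if, for both directions, every subset and every $p\in[0,1]$, there is an $i\le W$ with

$$(t_i-ps_i)^2>Rs_i. \tag{A1}$$

Blocks with fewer than W others on one side are not rich.

For an infinite sequence of independent Poisson samples, the following holds almost surely. For every $p\ne\eta$, (A1) holds for some i, by the law of large numbers. For $p=\eta$ it holds for some i, by the law of the iterated logarithm. The condition is open in p and there are finitely many subsets, so by compactness some finite W suffices.

By (B2), the limiting probability $\pi_W$ that an interior block is not rich therefore tends to zero as $W\to\infty$. The number of cases in a block has second moment at most $k+k^2$. By the Cauchy–Schwarz inequality, the expected number of cases in blocks that are not rich is at most $(\sqrt{2\pi_W}+o(1))N$.

Now follow any path down the tree. At most $N/R$ of its steps discard weight greater than R. Any other step has gain at most R, since the gain of a split is at most the weight of either side. Such a step discards the extreme case at one end of the input used. Let b be the block of this case. There are two possibilities.

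*The node holds a case of the same strand more than W blocks from b.* The node is a box, and all inputs order the blocks of a strand alike. So the next W blocks lie wholly in the node. The cuts after each of them are available on the same input. If b were rich, one of these cuts would have gain greater than R, by (1) and (A1). So the step discards a case from a block that is not rich.

*The node holds no such case.* Then its cases from this strand lie in $W+1$ consecutive blocks, and this remains true further down the path. Each step of this kind discards one of them. Let Z be the largest number of cases in any $W+1$ consecutive blocks of a strand. There are at most $QZ$ such steps. Bounding $Z^2$ by the sum of the squared counts gives $EZ=O(\sqrt N)$.

These counts hold for all paths at once, and do not involve F or the later digits. The expected height is therefore at most $(1/R+\sqrt{2\pi_W}+o(1))N$. Let $W\to\infty$ and then $R\to\infty$. □

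## Appendix II: Upper bounds

The first lemma is a standard sample compression argument (Floyd & Warmuth, 1995). The second uses impurity as a potential, in the manner of Kearns and Mansour (1999). Here C denotes absolute constants.

**Lemma A.** *Draw n points independently from μ. Let a region, which may depend on the points, be a union of leaves of a tree with at most $L\ge1$ splits, and let it contain at most r of the points. Suppose each split has points on both sides, and uses one of q inputs assigned in advance to its position in the tree. Then the expected μ-measure of the region is at most $C\big(r+L\log(e+qn/L)\big)/n$.*

**Proof:** We may assume $L\le n/4$. At each split, keep a nearest point on each side, with values $x<x'$. Replace the two sides by the overlapping half-lines $(-\infty,x')$ and $(x,\infty)$. This enlarges the region without adding sample points.

The enlarged region is determined by the kept points, the shape of the tree, the inputs used, the leaves selected, and the number of kept points in each leaf. Indeed, these numbers tell how many kept points go left at each split, which identifies x and x′. There are at most $(en/2L)^{2L}(Cq)^L$ such descriptions.

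For a fixed description, the region is independent of the points that are not kept, and there are at least $n/2$ of those. If its measure exceeds $u\ge4r/n$, the probability that it contains at most r of them is at most $e^{-nu/16}$, by the Chernoff bound. Take a union bound and integrate over u. □

Let H be the binary entropy, in natural logarithms.

**Lemma B.** *Suppose no two cases tie in any input, and the root has weight N and mean label $p_0\in(0,1)$. Then the tree has at most $4NH(p_0)$ leaves.*

**Proof:** Give a node of weight v and mean p the potential $vH(p)$. By concavity, no split raises the total potential. A split into two leaves lowers it by at least $2\log2$. It is enough to show that a split producing exactly one leaf lowers it by at least 1/4.

Let that leaf have weight s, and let its label have frequency $1-\nu$ in the parent. By concavity, the drop is at least $s\log(1/(1-\nu))\ge s\nu$.

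Suppose $s\nu<1/4$. By Lemma 3.1, the first case beyond the cut has the other label. Let its weight be w. The other child is not a leaf, so we may move the cut past this case. Apart from the factor $v/(v-s)$ in (1), which only increases, the gain changes from $\nu^2s<1/(16s)$ to

$$\frac{(w-\nu(s+w))^2}{s+w}\ge\frac{w^2}{4(s+w)}\ge\frac1{8s}.$$

This contradicts the choice of the split. □

**Proof of Proposition 7.1:** Condition on the labels, the weights and the random orders. The inputs are still independent draws from μ. Let n be the number of in-bag cases and z the total weight of the ones, so that $E(z/N)=\eta$.

By Chebyshev's inequality, $P(n<N/2)\le C/N$. The tree can err only if some label is 1. This has probability at most $\eta N$, independently of the weights. So the event $n<N/2$ contributes at most $C\eta$ to the error. Assume now that $n\ge N/2$. The bounds below are trivial if $z=0$ or $z=N$.

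At most z leaves vote for class 1, and they hold at most 2z cases. Collapse every subtree that has no such leaf. Fewer than z splits have such leaves on both sides. The remaining splits form fewer than 2z chains. Each chain only shrinks a box, and so can be replaced by at most 2M splits. Delete any of these that discards no case, which only enlarges the region. Lemma A, with $L=5Mz$, $q=M$ and $r=2z$, bounds the conditional error by

$$CM\,(z/N)\log(e+N/z).$$

If the inputs are continuous, there are almost surely no ties, and each split uses one of the first F inputs in its order. Lemmas A and B, with $q=F$, bound the conditional error by

$$C\Big(z/N+H(z/N)\log\big(e+F/H(z/N)\big)\Big).$$

Both bounds are concave in $z/N$. Jensen's inequality and (2) give (5) and (6). □
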